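# SHARP LIMITS TO THE ACCELERATION OF PROJECTIONS ONTO TWO SUBSPACES BY NON-MONOTONE STEPS

Claude

*Autonomous unpublished manuscript*

*Abstract.* Crombez proposed to interrupt a run of pure projections, once in every $N$ steps, by a long step whose size is limited by the progress made since the previous interruption. We determine how much this can gain for two subspaces with Friedrichs angle $\theta$. We construct a problem on which every sequence of this kind needs at least $c\,\theta^{-3/2}$ steps to halve the distance to the intersection, however the sets, the interruption points and the step sizes are chosen. When $\theta$ is known, an algorithm of the same kind attains this order. We find the optimal order for all values of Crombez's parameters, and also for arbitrary relaxations subject to bounds on the iterates and on the gaps between pure projections. Finally, under alternating control and for $N\tan\theta\le 1/3$, the original rule of always taking the longest permitted step improves the worst-case asymptotic rate by a factor less than $4.5911\ldots$. This constant is best possible.

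*Keywords*: projections onto convex sets, Fejér monotony, slow convergence, lower bounds

*MSC 2020*: 47N10, 65F10, 65K05, 90C60

## 1. Introduction

The convex feasibility problem asks for a common point of finitely many closed convex sets in $\mathbb R^m$. A sequential projection method uses one of the sets at each step; see [3] for a survey. Such methods are slow when the sets form a narrow corridor. For two subspaces with Friedrichs angle $\theta$, pure projections need of the order of $\theta^{-2}$ steps to halve the error in the worst case [9].

Crombez [6] attributed this slowness to Fejér monotony. His algorithm takes a long step after every $N-1$ pure projections. The squared overshoot may be at most $\gamma$ times the decrease of the squared error guaranteed since the previous long step, and the relaxation parameter may be at most $B$. He proved convergence and observed speed-ups of up to about ten, but noted that no estimate of the rate was available.

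In this paper we determine the limits of that idea for two subspaces. Put
$$W=\min\{1+B,\ (1-\gamma)^{-1},\ (\sin\theta)^{-1}\}.$$
We show that the best possible gain in the worst-case halving time has the order $\max\{1,\sqrt{W/N}\}$. Hence no choice of the parameters gives fewer than $c\,\theta^{-3/2}$ steps, and this order is attained. One example serves for all parameters, even when the steps are chosen with full knowledge of it. Since subspaces are convex, the lower bound also limits what can be proved for general convex sets. Our upper bounds concern two subspaces only.

Two classical devices reach the order $\theta^{-1}$. One over-relaxes every projection [7], [14]. The other uses Chebyshev parameters [16]; see [17] for recent work on alternating projections. Our second theorem interpolates between them. If a pure projection occurs in every $L$ steps and the error never exceeds $M$ times its initial value, the optimal order is $\theta^{-1}+\theta^{-3/2}(LM)^{-1/2}$. Our third theorem treats the original rule of [6] under alternating control. For $N\tan\theta\le1/3$ its worst-case asymptotic gain is less than $4.6$, however it is tuned.

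The closest earlier results are the following. The best constant relaxation of every second projection was found in [2]. Cycles with one prescribed long step were studied for gradient descent in [13] and [1]. Agarwal, Goel and Zhang [1] obtained partial acceleration from Chebyshev parameters for a part of the spectrum. We use this idea, and have to show in addition that each long step satisfies Crombez's condition. The use of polynomials in lower bounds is classical [12], and by itself gives the order $\theta^{-1}$. Recent lower bounds for prescribed step sizes, such as [11], rely on non-quadratic functions. The mechanism behind our third theorem resembles the "edge of stability" observed in [5]. We know of no earlier lower bound beyond $\theta^{-1}$ for the classes in our first two theorems.

In Section 2 we state the results and construct the algorithm. Sections 3 and 4 contain the proofs of the lower and the upper bounds. Section 5 deals with the original rule, and Section 6 gives some examples.

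## 2. Statement of the results and construction of the algorithm

**2.1.** Let $C_1,C_2$ be linear subspaces of $\mathbb R^m$, with projections $P_1,P_2$ and intersection $C^*$. We consider sequences
$$\mathbf w_k=P_{f(k)}\mathbf x_{k-1},\qquad \mathbf x_k=\mathbf w_k+\lambda_k(\mathbf w_k-\mathbf x_{k-1}),\qquad d_k=\|\mathbf w_k-\mathbf x_{k-1}\|,\tag{1}$$
where $f(k)\in\{1,2\}$ and $\lambda_k\in\mathbb R$. Step $k$ is *pure* if $\lambda_k=0$. The control $f$ is *alternating* if $f(k+1)\ne f(k)$ for all $k$. The component of $\mathbf x_k$ in $C^*$ never changes. We take it to be zero, so that $\|\mathbf x_k\|$ is the distance to $C^*$.

We use the standard decomposition of a pair of subspaces [8]. The space is the orthogonal sum of $C_1\cap C_2$, $C_1\cap C_2^\perp$, $C_1^\perp\cap C_2$, $C_1^\perp\cap C_2^\perp$ and a number of planes invariant under $P_1$ and $P_2$. In each plane the subspaces are spanned by unit vectors $\mathbf e_1,\mathbf e_2$ making an angle $\varphi\in(0,\pi/2)$. The *Friedrichs angle* is the least of these angles, or $\pi/2$ if there is no plane. After two consecutive pure steps on different sets, only components in the planes remain.

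Fix $\theta\in(0,\pi/2)$ and put $s=\sin\theta$, $\tau=s^2$. For a plane we put $t=\sin^2\varphi$ and $\sigma=\tan^2\varphi$. The *amplitude* of a point of $C_i$ in that plane is its coefficient along $\mathbf e_i$. The letters $c,K$ denote positive absolute constants that may change from line to line.

Let $N\ge3$ be an integer, $0<\gamma\le1$ and $0<B\le\infty$. We call (1) *admissible* if there are indices $0=k_0<k_1<\cdots$ with $k_p-k_{p-1}\ge N$ such that all steps other than the *interruptions* $k_1,k_2,\dots$ are pure, and
$$0\le\lambda_{k_p}\le B,\qquad \lambda_{k_p}^2d_{k_p}^2\le\gamma R_p,\qquad\text{where } R_p=\sum_{k_{p-1}<k\le k_p}d_k^2.\tag{2}$$
The control is arbitrary. *Crombez's algorithm* is the special case in which $\gamma<1$, $B<\infty$, $k_p=J+1+(p-1)N$ for an integer $J>N$, only the last $N$ terms of $R_1$ are used, and
$$\lambda_{k_p}=\min\{B,\sqrt{\gamma R_p}/d_{k_p}\}.\tag{3}$$
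A sequence that reaches $C^*$ stays there.

For an integer $L\ge2$ and a number $M\ge1$, we call (1) an *$(L,M)$-sequence* if any $L$ consecutive steps include a pure one and $\|\mathbf x_k\|\le M\|\mathbf x_0\|$ for all $k$. Here the $\lambda_k$ may be arbitrary real numbers.

**2.2.** We can now state the results.

**Theorem 2.1.** *Put $W=\min\{1+B,(1-\gamma)^{-1},s^{-1}\}$, where $1/0=\infty$, and*
$$T_1=s^{-2}\min\{1,\sqrt{N/W}\}.$$

(a) *There are two subspaces with Friedrichs angle $\theta$, in dimension at most $s^{-2}+6$, and a starting point, all depending only on $\theta$, with the following property. For all $N,\gamma,B$ and every admissible sequence, $\|\mathbf x_k\|\le\frac12\|\mathbf x_0\|$ implies $k\ge cT_1$.*

(b) *For any two subspaces with Friedrichs angle at least $\theta$ and any starting point, the Algorithm below gives an admissible sequence such that $\|\mathbf x_k\|\le2^{-j}\|\mathbf x_0\|$ for all integers $j\ge1$ and $k\ge KjT_1$.*

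We always have $T_1\ge s^{-3/2}$. The choice $N=3$, $\gamma=1-s$, $B=1/s$ gives $T_1\le\sqrt3\,s^{-3/2}$.

**Theorem 2.2.** *Put $T_2=s^{-1}+s^{-3/2}(LM)^{-1/2}$.*

(a) *In the example of Theorem 2.1*(a)*, every $(L,M)$-sequence needs at least $cT_2$ steps to halve $\|\mathbf x_0\|$.*

(b) *There is a choice of $f(k)$ and $\lambda_k$, depending only on $\theta,L,M$, with the following property. For any two subspaces with Friedrichs angle at least $\theta$ and any starting point, it gives an $(L,M)$-sequence that halves $\|\mathbf x_0\|$ within $KT_2$ steps.*

Now consider Crombez's algorithm with alternating control. Let $\rho(\theta)$ be the supremum of $\limsup\|\mathbf x_k\|^{1/k}$ over all pairs with Friedrichs angle at least $\theta$ and all starting points. For pure projections the corresponding number is $\cos\theta$, so we define the *gain* $G(\theta)$ by
$$\rho(\theta)=(\cos\theta)^{G(\theta)}.$$
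Let $\omega=3.5911\ldots$ be the root of $\omega\log\omega=1+\omega$. Let $\Gamma$ be the positive root of $\Gamma^2=\gamma(\Gamma^2+2\Gamma+N)$, and put
$$\Lambda_N=\min_{\sigma>0}\frac{1+(1+\sigma)^{N/2}}{\sigma}.$$

**Theorem 2.3.** *Let $J>N\ge3$, $0<\gamma<1$ and $0<B<\infty$.*

(a) *If $N\tan\theta\le1/3$, then $G(\theta)<1+\omega$. An example in $\mathbb R^6$ shows this.*

(b) *If $N\ge5$ and the parameters are fixed, then*
$$\lim_{\theta\to0}G(\theta)=1+\frac2N\min\{B,\Gamma,\Lambda_N\}.$$
*The supremum of this limit over the parameters is $1+\omega$.*

When $N\tan\theta>1/3$ we have $W\le4N$. In that range Theorem 2.1(a) already bounds the gain in halving time by a constant.

**2.3.** We collect the basic identities. By orthogonality,
$$\|\mathbf x_k\|^2=\|\mathbf w_k\|^2+\lambda_k^2d_k^2=\|\mathbf x_{k-1}\|^2-(1-\lambda_k^2)d_k^2.\tag{4}$$
Every admissible sequence therefore satisfies the following inequalities, the first of which is from [6]:
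$$\|\mathbf x_{k_p}\|^2\le\|\mathbf x_{k_{p-1}}\|^2-(1-\gamma)R_p,\qquad \|\mathbf x_k\|\le\|\mathbf x_{k_p}\|\quad(k\ge k_p).\tag{5}$$

Define
$$g_\sigma(\lambda)=\frac{1-\lambda\sigma}{(1+\sigma)^{N/2}},$$
$$F_\sigma(\lambda)=\frac{1+\lambda^2\sigma-g_\sigma(\lambda)^2}{\sigma g_\sigma(\lambda)^2}=\frac{(1+\sigma)^{N-1}-1}{\sigma}+(1+\sigma)^{N-1}\Big(\frac{1+\lambda}{1-\lambda\sigma}\Big)^2.\tag{6}$$
The two expressions agree because $(1+\sigma)(1+\lambda^2\sigma)=(1-\lambda\sigma)^2+\sigma(1+\lambda)^2$.

**Lemma 2.4.** *Let the control be alternating, let $p\ge1$ and $k_{p+1}=k_p+N$, and put $\lambda=\lambda_{k_p}$. If $\mathbf w_{k_p}$ has amplitude $b$ in a plane, then $\mathbf w_{k_{p+1}}$ has amplitude $g_\sigma(\lambda)b$ there. The contributions of that plane to $d_{k_p}^2$, $\|\mathbf x_{k_p}\|^2$ and $R_{p+1}$ are*
$$\sigma b^2,\qquad(1+\lambda^2\sigma)b^2,\qquad(1+\lambda^2\sigma-g_\sigma(\lambda)^2)b^2.$$
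*In particular, if $g_\sigma(\lambda)\ne0$, its contribution to $R_{p+1}$ is $F_\sigma(\lambda)$ times its contribution to $d_{k_{p+1}}^2$.*

*Proof.* Let $f(k_p)=2$, say. The component before the interruption is $(b/\cos\varphi)\mathbf e_1$. After it, the component is $(1+\lambda)b\mathbf e_2-\lambda(b/\cos\varphi)\mathbf e_1$. The next projection has amplitude $b\cos\varphi\,(1-\lambda\sigma)$, and each of the following $N-1$ projections multiplies it by $\cos\varphi$. The rest follows from (4), which gives $R_{p+1}=\|\mathbf x_{k_p}\|^2-\|\mathbf w_{k_{p+1}}\|^2$. □

**2.4.** Our algorithm replaces the constant $B$ in (3) by a periodic sequence that rises slowly during each period. Let $\nu=(N-1)/2$ and $2\nu\le U\le1/(4\tau)$. Put
$$a=\frac\nu U,\qquad n=\Big\lceil\frac{2}{\tau U\sqrt a}\Big\rceil,\qquad\eta=2e^{-4/(\tau U)}.$$
For $1\le j\le n$ put
$$\psi_j=\frac{(2j-1)\pi}{4n},\qquad z_j=a+(1-a)\cos^2\psi_j,\qquad B_j=\nu\Big(\frac1{z_j}-1\Big).$$
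Finally, let $q_j(y)=\prod_{i\le j}(1-y/z_i)$ and $q_0=1$.

**Lemma 2.5.** *Let $0\le y\le1$.*

(i) *We have $|q_j(y)|\le1$. If $y>2z_j$, then $|q_j(y)|\le\eta$.*

(ii) *If $y\ge\nu\tau/2$, then $|q_n(y)|\le1/2$.*

(iii) *We have $0<B_j\le U-1$. If $U\le1/(4s)$, then $B_1\le1/2$, $B_{j+1}\le B_j+1/2$ and $\eta\le\tau$.*

*Proof.* Let $\mathcal T_n$ be the Chebyshev polynomial, and define $\xi>0$ by $\cosh\xi=(1+a)/(1-a)$. Then
$$q_n(y)=\mathcal T_n\Big(\frac{1+a-2y}{1-a}\Big)\Big/\cosh n\xi.$$
Since $\xi\ge2\sqrt a$, we have $n\xi\ge4/(\tau U)\ge16$. Hence $|q_n|\le\eta<1/2$ on $[a,1]$. The $z_i$ decrease, so the factors $|1-y/z_i|$ are at most $1$ as long as $y\le2z_i$, and exceed $1$ from then on. This proves (i).

Next,
$$\sum_j\frac1{z_j}=-q_n'(0)=\frac{n\tanh n\xi}{\sqrt a}\ge\frac3{2\nu\tau}.$$
For $\nu\tau/2\le y\le a$ this gives $0\le q_n(y)\le e^{-3/4}<1/2$, which proves (ii).

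The first assertion in (iii) follows from $a<z_j<1$. Let $z=a+(1-a)\cos^2\psi$. As a function of $\psi$, the expression $\nu(1/z-1)$ vanishes at $0$ and has derivative at most $2\nu z^{-3/2}\le2U/\sqrt a$. The spacing of the $\psi_j$ is at most $\pi\tau U\sqrt a/4$. So if $U\le1/(4s)$, then $B_1$ and all increments are at most $\pi\tau U^2/2<1/2$. In that case also $\eta\le2e^{-16/s}\le s^2$. □

To a plane we attach the number $y=\nu\sigma/(1+\nu\sigma)$. If $\varphi\ge\theta$, then $y\ge\nu\tau/2$, because $\sigma\ge\tau$ and $\nu\tau\le1$. We have
$$1-\frac y{z_j}=\frac{1-B_j\sigma}{1+\nu\sigma},\qquad(1+\sigma)^\nu\ge1+\nu\sigma.$$
Therefore (6) gives
$$|g_\sigma(B_j)|\le|1-y/z_j|,\qquad F_\sigma(B_j)\ge(1+B_j)^2\quad\text{if }y\le2z_j.\tag{7}$$
The first inequality holds for every $y$. In the second we read $F_\sigma=+\infty$ where $g_\sigma=0$.

**Algorithm.** Use alternating control.

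a) If $W<4N$, take only pure steps.

b) If $W\ge4N$, put $U=W/4$ and $J=N+1$. Run Crombez's algorithm, replacing $B$ in (3) at successive interruptions by $B_1,\dots,B_n,B_1,\dots,B_n,\dots$. The value $\gamma=1$ is allowed.

*Remark.* All results are for exact arithmetic. Chebyshev parameters in monotone order are sensitive to rounding errors [10]. We use this order because it lets each long step pay for the next one in (2).

## 3. Proof of the lower bounds

The idea is that a single step of bounded length makes progress only $O(s)$ along the narrowest corridor. Steps that come near this limit correspond to small zeros of a polynomial, and the wider corridors force such zeros to be rare. The proof has four parts:

(i) construction of the example;

(ii) a bound on the number of small zeros;

(iii) proof of Theorem 2.1(a);

(iv) proof of Theorem 2.2(a).

*Part* (i). On $(\tau,1)$ consider the measure
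$$d\mu(t)=\frac{s\sqrt{t-\tau}}{\pi t^2}\,dt.$$
Its mass is less than $1/2$, since the same density has integral $1/2$ over $(\tau,\infty)$. Let $l=\lceil1/(2\tau)\rceil+1$. Gaussian quadrature [15, §3.4] provides nodes $t_1,\dots,t_l\in(\tau,1)$ and weights $\mu_i>0$ that integrate exactly all polynomials of degree at most $2l-1$. Note that $2l-1\ge1/\tau+1$. Put $t_0=\tau$ and $\mu_0=1-\sum_{i\ge1}\mu_i>1/2$.

Our example is the orthogonal sum of $l+1$ planes with $t=t_0,\dots,t_l$. The starting point lies in $C_1$ and has amplitudes $\sqrt{\mu_i}$. Thus $\|\mathbf x_0\|=1$, the Friedrichs angle is $\theta$, and the dimension is at most $1/\tau+6$.

Suppose that $\|\mathbf x_{T-1}\|\le1/2$. We may assume $T-1\le1/\tau$, since $T_1,T_2\le2/\tau$. Replace step $T$ by a pure step, so that $\|\mathbf x_T\|\le1/2$. As $T\ge2$, it suffices to bound $T$ from below.

Cut the first $T$ steps after each pure step, and call the pieces *stretches*. Consider a stretch of $k$ steps leading from $C_i$ to $C_j$. Its operator is a linear combination, with coefficients of sum $1$, of products of at most $k$ projections in which $P_j$ acts last. Each product maps $\mathbf e_i$ to $(\cos\varphi)^\kappa\mathbf e_j$, where $\kappa\le k$ and $\kappa\equiv i-j\pmod2$. So the stretch multiplies the amplitudes by
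$$(1-t)^{\epsilon/2}H(t),\qquad\epsilon\in\{0,1\},\quad H(0)=1,\quad\epsilon+2\deg H\le k,$$
where $H$ is a real polynomial.

Let $H_*$ be the product of these polynomials over all stretches. Let $\Pi(t)=(1-t)^{e/2}H_*(t)$ be the product of the multipliers. Then $\Pi^2$ is a polynomial of degree $e+2\deg H_*\le T$, and so
$$\|\mathbf x_T\|^2=\mu_0\Pi(\tau)^2+\int\Pi^2\,d\mu.$$
Consequently
$$\Pi(\tau)^2\le\tfrac12,\qquad\int\Pi^2\,d\mu\le1.\tag{8}$$

Let $A$ denote the absolute value of the amplitude in the plane $t_0$, taken at the ends of the stretches. Initially $1/\sqrt2<A\le1$, and finally $A\le1/2$. Thus both $A$ and $\min\{A,1\}$ fall by more than $1/5$ in total.

*Part* (ii). Zeros are counted in $\mathbb C$, with multiplicity.

**Lemma 3.1.** *Let $0<h\le1-\tau$. Let $Q$ be a real polynomial of degree $n$ with*
$$Q(0)=1,\qquad Q(\tau)^2\le\tfrac12,\qquad\int_\tau^{\tau+h}Q^2\,d\mu\le1.$$
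*Put $\beta=n/\sqrt h$. Then $\beta s\ge c$, and for every $r\ge\tau$ the zeros $z$ of $Q$ satisfy*
$$\#\{z:|z|\le r\}\le K\beta\sqrt r,\qquad\sum_{|z|>r}\frac1{|z|}\le\frac{K\beta}{\sqrt r}.$$

*Proof.* The polynomial $V=(Q-1)/t$ satisfies
$$\int_\tau^{\tau+h}V^2\sqrt{t-\tau}\,dt=\frac\pi s\int_\tau^{\tau+h}(Q-1)^2\,d\mu\le\frac{4\pi}s.$$
Substitute $t=\tau+h\sin^2(v/2)$ and write $V=\sum_{j=1}^nV_j\sin(jv)/\sin v$. On $[0,\pi]$ we have $\sqrt{t-\tau}\,dt\ge\frac14h^{3/2}\sin^2v\,dv$. By orthogonality of the sines,
$$\sum_jV_j^2\le32\,s^{-1}h^{-3/2}.$$

Now let $t$ be complex with $|t|\le r$. A corresponding $v$ satisfies
$$|\operatorname{Im}v|\le2|\sin(v/2)|\le3\sqrt{r/h}.$$
Also $|\sin(jv)/\sin v|\le je^{j|\operatorname{Im}v|}$. The Cauchy–Schwarz inequality gives
$$|Q(t)-1|\le6\,r\,s^{-1/2}\beta^{3/2}e^{3\beta\sqrt r}.\tag{9}$$
Taking $t=r=\tau$, we find $1-1/\sqrt2\le6(\beta s)^{3/2}e^{3\beta s}$. Hence $\beta s\ge c$.

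Inserting $s^{-1}\le K\beta$ in (9), we obtain
$$|Q(t)|\le1+K\beta^2re^{3\beta\sqrt r}\le e^{K\beta\sqrt r}\qquad(|t|\le r).$$
Since $Q(0)=1$, Jensen's formula on the circle of radius $2r$ gives the bound on the number of zeros. The sum over the remaining zeros is then at most $\int_r^\infty K\beta u^{-3/2}\,du$. □

*Part* (iii). Let the sequence be admissible. By (4) and (5),
$$A\le1,\qquad\lambda_kd_k\le1,\qquad\sum_k\lambda_k^2d_k^2\le(1-\gamma)^{-1}.\tag{10}$$

A stretch is either one pure step, or an interruption followed by a pure step. Call it *effective* if it starts in one subspace, makes an interruption with parameter $\lambda$ on the other, and returns to the first. Its multiplier is then $1-(1+\lambda)t$. Every other stretch has multiplier $1$ or $\sqrt{1-t}$. Hence
$$\frac15\le\tau T+\sum_{\text{effective}}\tau\lambda A,\tag{11}$$
where $A$ is taken at the start of the stretch. The interruption in an effective stretch has $d_k\ge sA$.

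If $T\le N$, the sum in (11) is empty and $T\ge1/(5\tau)$. If $T>N>1/(2\tau)$, there is nothing to prove. So assume $N<T$ and $N\le1/(2\tau)$, and put
$$Q(t)=(1-Nt)^{\lceil T/N\rceil}H_*(t).$$
There are at most $T/N$ interruptions, so $\deg Q\le3T/N$. On $[0,1/N]$ we have $0\le1-Nt\le(1-t)^N$, and hence $|Q|\le|\Pi|$. By (8), Lemma 3.1 applies with $h=1/(2N)$ and $\beta\le5T/\sqrt N$. We use it with $r=1/W\ge\tau$, and write $X=\tau\beta\sqrt W$.

Each effective stretch contributes the zero $1/(1+\lambda)$ to $Q$. The stretches with $1+\lambda<W$ therefore add at most $KX$ to (11). The number $n_1$ of the other effective stretches is at most $K\beta/\sqrt W$. For these we distinguish three cases.

- If $W=1+B$, each term $\tau\lambda A$ is at most $\tau W$. Their sum is at most $KX$.
- If $W=1/s$, then $s\lambda A\le1$ by (10). Each term is again at most $s=\tau W$.
- If $W=(1-\gamma)^{-1}$, then $\sum(s\lambda A)^2\le W$ by (10). By the Cauchy–Schwarz inequality, the sum of the terms is at most $s\sqrt{n_1W}\le K\sqrt X$.

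In all cases $1/5\le\tau T+K(X+\sqrt X)$. Thus $T\ge c/\tau$ or $X\ge c$. The latter implies $T\ge c\,\tau^{-1}\sqrt{N/W}$. This proves Theorem 2.1(a). □

*Part* (iv). Consider an $(L,M)$-sequence. We may assume $\tau\le1/2$, since otherwise $T_2$ is bounded. Lemma 3.1 applies to $Q=(1-t)^eH_*$, with $h=1/2$ and $\beta\le2T$. It gives $T\ge c/s$, which suffices if $LM\ge1/s$. Otherwise put $r=s/(LM)\in(\tau,1)$.

Suppose that all zeros of the polynomial $H$ of a stretch lie in $|z|>r$. Then its multiplier at $\tau$ has modulus at least $1-\tau(1+\sum1/|z|)$. Together, such stretches lower $\min\{A,1\}$ by at most $\tau T+K\tau T/\sqrt r$.

There are at most $KT\sqrt r$ other stretches. Let $\mathbf e$ be the unit bisector of $\mathbf e_1$ and $\mathbf e_2$ in the plane $t_0$. Every step has length at most $2M$ and is orthogonal to $\mathbf e_1$ or $\mathbf e_2$. It therefore changes $\langle\mathbf x_k,\mathbf e\rangle$ by at most $2M\sin(\theta/2)$. At the ends of a stretch, $|\langle\mathbf x_k,\mathbf e\rangle|=A\cos(\theta/2)$. A stretch has at most $L$ steps, so it changes $A$ by at most $2LM\tan(\theta/2)\le2LMs$.

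Adding the two estimates, we get
$$\frac15\le KT\Big(\frac\tau{\sqrt r}+LMs\sqrt r\Big)=2KTs^{3/2}\sqrt{LM}.$$
Together with $T\ge c/s$, this proves Theorem 2.2(a). □

## 4. Proof of the upper bounds

*Proof of Theorem* 2.1(b). If $W<4N$, then $T_1\ge1/(2\tau)$, and the assertion follows from $\|\mathbf x_k\|\le(\cos\theta)^{k-1}\|\mathbf x_0\|$.

Let $W\ge4N$. Lemma 2.5 applies in full, and the sequence is admissible because $B_j\le U-1\le B$. A cycle of $n$ interruptions takes $nN\le KT_1$ steps. Let $\mathbf u$ be the point just before the first interruption of a cycle, and let $\mathbf u'$ be the corresponding point for the next cycle. Since $B_1\le1$, no point after $\mathbf u$ has a larger norm than $\mathbf u$, by (4) and (5). It therefore suffices to prove $\|\mathbf u'\|\le1/2$ when $\|\mathbf u\|=1$.

Suppose first that the parameters used in the cycle are exactly $B_1,\dots,B_n$. By Lemma 2.4 and (7), each amplitude is multiplied by a number of modulus at most $|q_n(y)|\le1/2$, as required.

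Otherwise some parameter falls below its bound. This cannot happen at the first interruption, because $R_p\ge d_{k_p}^2$ and $\gamma\ge1-1/W>B_1^2$. Suppose it happens first at interruption $j+1$ of the cycle, and write $d$ and $R$ for the quantities at that moment. Then $\gamma R<B_{j+1}^2d^2$.

Let $D$ be the contribution to $d^2$ of the planes with $y>2z_j$. Lemmas 2.4 and 2.5 and the inequalities (7) give
$$D\le\eta^2\le\tau^2,\qquad R\ge(1+B_j)^2(d^2-D),\qquad\frac{B_{j+1}}{1+B_j}\le1-\frac1{2U}=1-\frac2W.$$
If $D\le d^2/W$, it would follow that
$$\gamma R\ge(1-1/W)^2(1+B_j)^2d^2\ge B_{j+1}^2d^2,$$
a contradiction. Hence $d^2<W\tau^2$.

At this interruption $\|\mathbf w\|^2\le d^2/\tau$ and $\lambda^2\le1/\tau$. By (4), the new point has squared norm at most $2W\tau\le2/W<1/4$. Now (5) gives $\|\mathbf u'\|\le1/2$. □

*Proof of Theorem* 2.2(b). We first treat $L=2$, and then widen the angles by reflections.

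(i) We construct a list of at most $K(s^{-1}+s^{-3/2}M^{-1/2})$ steps, in which any two consecutive steps include a pure one. For two lines at any angle $\varphi\in[0,\pi/2]$ and a unit vector on the first line, it will have these properties: all iterates have norm at most $M$, the last has norm at most $1$, and the last has norm at most $1/2$ if $\sin\varphi\ge s$.

For $s>1/8$ a bounded number of pure steps will do. Let $s\le1/8$. Take $N=3$, so that $\nu=1$ and $y=t$, and take $U=\min\{M,1/s\}/(4s)$. Alternate between the lines, beginning with the second, and use the parameters
$$B_1,0,0,\ B_2,0,0,\ \dots,\ B_n,0,0.$$
The length $3n$ is as required. By continuity we may assume $0<\varphi<\pi/2$. The assertions about the last point follow from (7) and Lemma 2.5. Since pure steps do not increase the norm, it remains to bound the squared norm $E_j$ after the step with parameter $B_j$. By Lemma 2.4,
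$$E_j\le q_{j-1}(t)^2(1+t/z_j^2).$$

Let $M=1$. Then $E_1\le1$, since $B_1\le1$. If $t\le2z_j$, then (4), (7) and $B_{j+1}\le1+B_j$ give $E_{j+1}\le E_j$. If $t>2z_j$, then $E_{j+1}\le\tau^2(1+U^2)\le1$. So all $E_j\le1$.

For general $M$, put $z=z_j$ and $Y=t\,q_{j-1}(t)^2/z^2$, so that $E_j\le1+Y$.

- If $t>2z$, then $t/z\le2|1-t/z|$. Hence $Y\le4\eta^2/t\le2\eta^2U\le2\tau U^2$, where we used $\eta^2\le\tau U$.
- If $t\le2z$ and $z>1/9$, then $Y\le18$.
- Let $t\le2z$ and $z\le1/9$. Since $n\sqrt z\ge8$, at least $2n\sqrt z/\pi-1\ge n\sqrt z/2$ indices $i$ have $2\sqrt z\le\cos\psi_i\le3\sqrt z$. They satisfy $4z\le z_i\le10z$, and in particular $i<j$. All other factors of $q_{j-1}(t)$ have modulus at most $1$. Thus $q_{j-1}(t)^2\le\exp(-tn/(10\sqrt z))$, which gives $Y\le4/(nz^{3/2})\le2\tau U^2$.

Since $\tau U^2\le M^2/16$, all norms are at most $5M$. The list built for $\max\{1,M/5\}$ in place of $M$ therefore has all the required properties.

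(ii) Begin with the pure projections $P_1,P_2,P_1$. The point is then in $C_1$ and in the sum of the planes. If $L<10$ or $s>1/2$, the list from (i) is short enough. Otherwise let $r$ be the largest power of two not exceeding $\min\{L/10,1/(2s)\}$.

Put $S=(2P_2-I)(2P_1-I)$. This isometry consists of two steps with $\lambda=1$ and rotates each plane through $2\varphi$. The same rotation underlies amplitude amplification [4]. Apply $P_1P_2$, and then $P_1S^i$ for the powers of two $i<r$. This takes at most $Kr$ steps and never increases the norm of a component. It multiplies the amplitudes by
$$\cos^2\varphi\prod_i\cos2i\varphi=\cos\varphi\,\frac{\sin2r\varphi}{2r\sin\varphi}.$$
So it halves the component in every plane with $|\sin2r\varphi|<rs$.

Now put $C_2'=S^rC_1$. In each plane, the angle between $C_1$ and $C_2'$ has sine $|\sin2r\varphi|$. Apply to this pair the list from (i), with $rs$ in place of $s$. It halves all the remaining components, does not increase the final norm of the others, and keeps the norm at most $M\|\mathbf x_0\|$ throughout.

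A step on $C_2'$ is performed as $S^{-r}$, followed by the same step on $C_1$, followed by $S^r$. It costs $4r+1$ steps, and its middle step is pure if the simulated step is. Consecutive pure steps are therefore at most $2(4r+1)\le L$ apart. The total number of steps is at most
$$Kr\big((rs)^{-1}+(rs)^{-3/2}M^{-1/2}\big)\le KT_2,$$
because $r>\min\{L/20,1/(4s)\}$. The whole procedure can then be repeated. □

## 5. Proof of the results on the original rule

We now prove Theorem 2.3. Number the planes, and write $g_i,F_i$ for $g_{\sigma_i},F_{\sigma_i}$. At an interruption let $\lambda$ be the parameter and $D_i$ the contribution of plane $i$ to $d_k^2$. Primes refer to the next interruption. By Lemma 2.4,
$$D_i'=g_i(\lambda)^2D_i,\qquad\lambda'^2=\min\Big\{B^2,\ \gamma\,\frac{\sum F_i(\lambda)D_i'}{\sum D_i'}\Big\}.\tag{12}$$
Here $F_i(\lambda)D_i'=(\lambda^2+(1-g_i^2)/\sigma_i)D_i$, which has a meaning also when $g_i=0$. The first parameter is given by the second formula in (12) with $\lambda=0$. At that moment the $D_i'\ge0$ can be prescribed freely by the choice of $\mathbf x_0$.

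The proof has four parts:

(i) choice of two planes that decay at the same rate;

(ii) existence of an attracting fixed point of (12);

(iii) choice of the starting point, which completes (a);

(iv) proof of (b).

*Part* (i). The substitution $\sigma=2u/N$ shows that $2\Lambda_N/N$ increases strictly with $N$. Its value at $N=3$ is $2$, and its limit is $\min_{u>0}(1+e^u)/u=\omega$. The minimizer $\sigma_*$ in the definition of $\Lambda_N$ satisfies
$$\Lambda_N=\tfrac N2(1+\sigma_*)^{N/2-1},\qquad(1+\sigma_*)^{N/2-1}\big((\tfrac N2-1)\sigma_*-1\big)=1.$$
For $N\ge5$ we use this $\sigma_*$, and the second equation shows that $\sigma_*<0.95$. For $N=3,4$ we take $\sigma_*=0.95$ instead. Put $\Lambda=(1+(1+\sigma_*)^{N/2})/\sigma_*$. In all cases
$$2\le2\Lambda/N<\omega<3.6,\qquad(1+\sigma_*)^{N/2}\ge2.$$

Define
$$\sigma_1=\tan^2\theta,\qquad1+\sigma_2=(1+\sigma_1)(1+\sigma_*),\qquad\lambda_*=\frac{\Lambda}{1+(1+\Lambda)\sigma_1},\qquad x=\lambda_*\sigma_1.$$
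Then $1-x=1/(1+\Lambda\tau)$ and $\lambda_*\sigma_2-1=(1-x)(1+\sigma_*)^{N/2}$. It follows that
$$g_1(\lambda_*)=-g_2(\lambda_*)=g_*,\qquad\text{where } g_*=\frac{\cos^N\theta}{1+\Lambda\tau}\ge(\cos\theta)^{N+2\Lambda}.$$
We shall find a sequence with $\limsup\|\mathbf x_k\|^{1/k}\ge g_*^{1/N}$. This gives
$$G(\theta)\le1+2\Lambda/N<1+\omega.\tag{13}$$

The hypothesis $\sigma_1\le1/(9N^2)$ yields
$$x\le\tfrac1{15},\qquad\lambda_*x\le0.36,\qquad\lambda_*>\tfrac52,\qquad\lambda_*\sigma_2-1\ge\tfrac{28}{15},\qquad\sigma_2<1.$$
Put $\alpha_i(\lambda)=\lambda F_i'(\lambda)/(2F_i(\lambda))$, where $F_i'$ is the derivative. By the second expression in (6), for $\lambda\ge\lambda_*$,
$$0<-\alpha_2(\lambda)\le\frac1{1+\lambda}+\frac1{\lambda\sigma_2-1}\le\frac{23}{28}.\tag{14}$$
Moreover $F_1'(\lambda)=2(1+\lambda)/(g_1(\lambda)^2(1-\lambda\sigma_1))$ and $1-g_*^2\ge x(2-x)$. The first expression in (6) then gives
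$$0<\alpha_1(\lambda_*)\le\frac{1+\lambda_*}{(1-x)(\lambda_*+2-x)}<1,\tag{15}$$
where the last inequality holds because $\lambda_*x+3x<1$.

*Part* (ii). There are three cases.

*Case* 1: $\min\{B^2,\gamma F_1(\lambda_*)\}\le\lambda_*^2$. Start in plane 1. Since $F_1$ increases on $[0,\lambda_*]$, all parameters are at most $\lambda_*$ by induction. Every multiplier is then at least $g_*$, and (13) follows.

*Case* 2: $B>\lambda_*$ and $\gamma F_2(\lambda_*)\ge\lambda_*^2$. For plane 2 alone, (12) is the map $\lambda\mapsto\min\{B,\sqrt{\gamma F_2(\lambda)}\}$. It has a fixed point $\bar\lambda\in[\lambda_*,B]$, and $|g_2(\bar\lambda)|\ge g_*$. By (14), the map is a contraction near $\bar\lambda$ in the variable $\log\lambda$. We put $\delta_1=0$, $\delta_2=1$.

*Case* 3: $B>\lambda_*$ and $\gamma F_2(\lambda_*)<\lambda_*^2<\gamma F_1(\lambda_*)$. Put $\bar\lambda=\lambda_*$. Choose positive $\delta_1,\delta_2$ with sum $1$ such that the numbers $\pi_i=\gamma\delta_iF_i(\lambda_*)/\lambda_*^2$ also have sum $1$. Then $D_2/D_1=\delta_2/\delta_1$, $\lambda=\lambda_*$ is a fixed point of the map induced by (12). In the variables $(\frac12\log(D_2/D_1),\log\lambda)$, its Jacobian is
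$$\begin{pmatrix}1&\kappa\\-\zeta&\alpha-\zeta\kappa\end{pmatrix},$$
where
$$\kappa=1+\frac1{\lambda_*\sigma_2-1}+\frac x{1-x},\qquad\zeta=\pi_1-\delta_1,\qquad\alpha=\pi_1\alpha_1(\lambda_*)+\pi_2\alpha_2(\lambda_*).$$
We have $0<\kappa<2$ and $0<\zeta<\pi_1$. By (14) and (15), $|\alpha|<1$ and $1+\alpha>\pi_1$. Hence $0<\zeta\kappa<2(1+\alpha)$. The determinant is $\alpha$ and the trace is $1+\alpha-\zeta\kappa$, so $|\det|<1$ and $|\operatorname{tr}|<1+\det$. Both eigenvalues therefore lie in the open unit disc. In a suitable norm, the map is a contraction near the fixed point.

*Part* (iii). In Cases 2 and 3 we still have to get near the fixed point, since the first parameter is determined by $\mathbf x_0$. As $\sigma_1,\sigma_2<1$, we have $|1-\lambda\sigma_i|\le1+\lambda$, and (6) gives $F_i(\lambda)\ge F_i(0)$. Hence
$$\Delta=\sum_{i:\,\delta_i>0}\delta_i\big(F_i(\bar\lambda)-F_i(0)\big)\ge0.$$

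Add a third plane with large $\sigma_3$. At the first interruption prescribe the contributions $\delta_1$, $\delta_2$ and $\Delta/F_3(0)$. Since $F_3(0)\to\infty$ as $\sigma_3\to\infty$, the third contribution tends to $0$ and the first parameter tends to $\bar\lambda$.

Put $\varepsilon=D_3/(D_1+D_2)$. In (12) the third plane adds at most $(\lambda^2+1/\sigma_3)D_3$ to the numerator and $g_3^2D_3$ to the denominator. Because $N>2$, we have $g_3\to0$ uniformly on $[0,B]$ as $\sigma_3\to\infty$. So on a fixed small ball around the fixed point, and uniformly for large $\sigma_3$, the contraction of Part (ii) is perturbed by $O(\varepsilon)$, and $\varepsilon'\le\varepsilon/2$.

For large $\sigma_3$ the orbit therefore stays in the ball and converges to the fixed point. The multipliers in plane 2 tend to $g_2(\bar\lambda)$. This proves (13), and with it (a). □

*Part* (iv). Put $F_0(\lambda)=\lambda^2+2\lambda+N$, the limit of $F_\sigma(\lambda)$ as $\sigma\to0$.

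If $u>\min\{B,\Gamma\}$ and $\theta$ is small, the argument of Case 1 applies with $u$ in place of $\lambda_*$. It gives $\rho(\theta)^N\ge g_1(u)$, and so $\limsup_{\theta\to0}G(\theta)\le1+2u/N$. For $N\ge5$ we have $\Lambda=\Lambda_N$ in (13). This proves the upper estimate in (b).

For the lower estimate fix $0<u<\min\{B,\Gamma,\Lambda_N\}$. Define
$$\ell(v)=\begin{cases}v/\omega,&0\le v\le1+\omega,\\ \log(v-1),&v\ge1+\omega.\end{cases}$$
This is a strictly increasing concave majorant of $\log|1-v|$. It satisfies
$$\ell(\Lambda_N\sigma)\le\tfrac N2\log(1+\sigma).$$
Indeed, on the logarithmic branch this follows from the definition of $\Lambda_N$. On the linear branch it then follows from the concavity of the right-hand side. Put
$$\delta=\inf_{\sigma\ge1/B}\big(\ell(\Lambda_N\sigma)-\ell(u\sigma)\big).$$
The difference is continuous and positive, and it tends to $\log(\Lambda_N/u)$ at infinity. So $\delta>0$.

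Call a plane *slow* if $t\le(N+2u)\tau/(1-\gamma)$. Take $\theta$ so small that every slow plane has $\sigma<1/B$ and $g_\sigma\ge e^{-\delta/2}$ on $[0,B]$. Consider any pair with Friedrichs angle at least $\theta$, and put
$$\Sigma_p=\sum_{j=1}^p(\lambda_{k_j}-u).$$
We claim that $\Sigma_p$ is bounded below if some slow plane has a non-zero amplitude at the first interruption.

Suppose that $\Sigma_p\le0$. For $\sigma\ge1/B$, the concavity and monotonicity of $\ell$ give
$$\frac1p\sum_{j=1}^p\log|g_\sigma(\lambda_{k_j})|\le\ell(u\sigma)-\tfrac N2\log(1+\sigma)\le-\delta.$$
So the planes with $\sigma\ge1/B$ have a share $O(e^{-\delta p})$ in $d_{k_{p+1}}^2$. All other planes have $F_\sigma\ge F_0$ on $[0,B]$. Moreover $F_0$ is increasing, $\sqrt{\gamma F_0(\lambda)}>\lambda$ on $[0,u]$, and $B>u$. By (12), there is an $\varepsilon_0>0$ such that
$$\lambda_{k_{p+1}}\ge\min\{\lambda_{k_p},u\}+\varepsilon_0$$
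for all large $p$ with $\Sigma_p\le0$. In any run of consecutive such $p$, the parameter exceeds $u$ after at most $u/\varepsilon_0+1$ interruptions and then stays above $u$. Each interruption lowers $\Sigma_p$ by at most $u$. This proves the claim.

In a slow plane, $0<g_\sigma(\lambda)\le(\cos\theta)^{N+2\lambda}$. Put $E_p=\|\mathbf x_{k_p}\|^2$ and $\chi=(1-\tau)^{N+2u}$. By the claim, the slow planes contribute $O(\chi^p)$ to $E_p$. This is trivially true if their amplitudes all vanish.

Each interruption is followed by two alternating pure steps. Hence each plane contributes to $R_{p+1}$ at least $t$ times its contribution to $E_p$. By (5),
$$E_{p+1}\le\big(1-(N+2u)\tau\big)E_p+O(\chi^p)\le\chi E_p+O(\chi^p).$$
Thus $E_p=O(p\chi^p)$, and $G(\theta)\ge1+2u/N$. Letting $u$ increase to $\min\{B,\Gamma,\Lambda_N\}$ proves the formula in (b).

The last assertion follows because $\Gamma\to\infty$ as $\gamma\to1$ and $2\Lambda_N/N\to\omega$ as $N\to\infty$. □

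## 6. Examples

Table 1 lists special cases of Theorems 2.1 and 2.2. Each entry is the optimal worst-case order, as $\theta\to0$, of the number of steps needed to halve the error for two subspaces.

| Class of sequences | Steps |
|---|---|
| admissible, with $\gamma<1$ fixed or $B<\infty$ fixed | $\theta^{-2}$ |
| admissible, with the best $N,\gamma,B$ | $\theta^{-3/2}$ |
| $(L,M)$-sequences, with $L$ and $M$ fixed | $\theta^{-3/2}$ |
| $(L,M)$-sequences, with $LM\ge1/\theta$ | $\theta^{-1}$ |

Table 1

The third line shows that a weaker version of condition (2) cannot improve the exponent $3/2$ if the error stays within a fixed multiple of its initial value and pure projections recur at bounded intervals.

Table 2 concerns the original rule with alternating control and large $B$, and gives the limiting gain as $\theta\to0$. For two lines in $\mathbb R^2$ at a small angle $\theta$ there is no plane with $\sigma\ge1/B$. The argument in Part (iv) of Section 5 then gives the limit $1+\frac2N\min\{B,\Gamma\}$.

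| $N$ | 5 | 10 | 20 |
|---|---|---|---|
| two lines, $\gamma=0.9$ | 9.09 | 5.42 | 3.52 |
| worst pair, $\gamma=0.9$ | 3.66 | 4.13 | 3.52 |
| worst pair, best $\gamma$ | 3.66 | 4.13 | 4.36 |

Table 2

The planar experiments in [6] use $N=5$ and $\gamma=0.9$, and show speed-ups between $5.2$ and $10.3$. They involve fifteen strips and random control, so our theorems do not apply to them, but the value $9.09$ is of the same size. For two lines the limiting gain can be made arbitrarily large by increasing $\gamma$ and $B$. Theorem 2.3 shows that this already fails for two subspaces of $\mathbb R^6$.
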